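# Denoising with Narrow Convolutional Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional generator fitted to a single noisy image by gradient descent removes much of the noise. Existing proofs of this effect require more channels than the image has pixels, and more still as the target error decreases. In this paper we show that a constant number of channels is enough, for the same two-layer ReLU generator trained by plain gradient descent from Gaussian weights. For signals spanned by the $p$ lowest frequencies and a low-pass filter with a large mean, $O(\log(1/\delta))$ channels attain the optimal error, with leading constant one, with probability $1-\delta$. For arbitrary signals and a localized filter, we show that two channels learn the positive and the negative part of the signal. They attain the minimax rate, up to logarithms, over Sobolev balls of smoothness at most one.

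## 1 Introduction

Convolutional networks are useful image priors even without training data. The deep image prior [UVL18] and the deep decoder [HH19] restore an image by fitting a randomly initialized generator to one corrupted copy of it.

Heckel and Soltanolkotabi [HS20a] explained this effect for a two-layer generator $G$ with $k$ channels and a fixed filter $u$. Let $x\in\mathbb R^n$ be spanned by the $p$ trigonometric functions of lowest frequency, and let
$$y=x+z,\qquad z\sim\mathcal N(0,\tfrac{\varsigma^2}{n}I).\tag{1}$$
Their main theorem states that if $k\ge C_u n/\epsilon^8$, then gradient descent with step size $\eta$, stopped at $\tau=\log(1-\sqrt{p/n})/\log(1-\eta\sigma_{p+1}^2)$, satisfies with high probability
$$\|G(C_\tau)-x\|\le(1-\eta\sigma_p^2)^\tau\|x\|+\varsigma\sqrt{2p/n}+\epsilon\|y\|.\tag{2}$$
Here $\sigma$ is the *dual kernel* of $u$, whose squared entries are the eigenvalues of the infinite-width tangent kernel. The constant $C_u$ grows like the 18th power of a condition number.

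This guarantee has two limitations. First, at constant signal-to-noise ratio the last term is of optimal order only if $\epsilon\lesssim\sqrt{p/n}$, which calls for at least order $n^5/p^4$ channels. Second, for $p\ll n$ the first term is small only if the dual kernel has a gap $\sigma_p^2/\sigma_{p+1}^2\gg\sqrt{n/p}$. Jahn and Jin [JJ24] removed the condition number, but their width is still proportional to $n\log n$ and to the 13th power of the number of iterations.

Both analyses use width to keep the network close to its tangent kernel. We follow the activation patterns directly instead, and show that:

*The number of channels needed for denoising does not have to grow with the size of the image or with the accuracy.*

### 1.1 Contributions and overview of results

We keep the generator, the loss and the algorithm of [HS20a], and we initialize with i.i.d. Gaussian weights.

- **Optimal denoising at constant width.** For an explicit low-pass filter and every signal covered by (2), a generator with $O(\log(1/\delta))$ channels converges geometrically to the least-squares estimate (Theorem 1). Its error is $(1+o(1))\varsigma\sqrt{p/n}$ as $p\to\infty$. There is no error floor $\epsilon\|y\|$ and no condition on the dual kernel.
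- **Dynamics for general filters.** After a large enough constant is added to any filter, a constant number of channels follows an explicit linear iteration to any accuracy (Theorem 2). The speeds at which frequencies are fitted are given by the power spectrum of the filter itself. For suitably positive data the same holds with two channels and an unmodified triangular or Gaussian filter (Proposition 1).
- **Two channels in the nonlinear regime.** The results above hold because each channel ends up active at all pixels or at none. Theorem 3 treats a localized filter and arbitrary signals, where the activation patterns have to be learned from the noisy data. Two channels, the fewest that can represent both signs, then attain near-minimax rates.

These results trade width for iterations, and they restrict the filter or the data. We do not claim that a narrow generator satisfies (2) for every filter. Section 4.1 states what remains open.

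## 2 Convolutional generators

Pixels are indexed by $\mathbb Z_n$, $n\ge2$. Let $U$ be the circulant matrix of a filter $u$, and let $k$ be even. The generator is
$$G(C)=\mathrm{ReLU}(UC)v,\qquad C\in\mathbb R^{n\times k},\qquad v_\ell=s_\ell/\sqrt k,$$
where half of the signs $s_\ell$ are $+1$ and half are $-1$. We run gradient descent with step size $\eta$ on $\frac12\|G(C)-y\|^2$, with the convention $\mathrm{ReLU}'(0)=0$. The initial point $C_0$ is $\omega$ times a standard Gaussian matrix that is independent of $z$.

We write
$$K=UU^T,\qquad h=\eta/2,\qquad \theta_t=1-(1-h)^t,\qquad G^t=G(C_t).$$
Let $a_\ell^t$ be the $\ell$-th column of $\frac{\sqrt k}{2}UC_t$. Channel $\ell$ is *active* at the pixels where $a_\ell^t>0$, and $D_\ell^t$ is the diagonal indicator matrix of these pixels. Gradient descent then reads
$$G^t=\frac2k\sum_\ell s_\ell(a_\ell^t)_+,\qquad a_\ell^{t+1}=a_\ell^t+hs_\ell KD_\ell^t(y-G^t).\tag{3}$$

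The eigenvalues of $K$ form the power spectrum $\lambda_f=|\sum_ju_je^{-2\pi ifj/n}|^2$, $-n/2<f\le n/2$. We denote by $\hat x_f$ the coefficients of $x$ in the orthonormal Fourier basis. The linear iteration that we compare with is
$$S_{\tau,\rho}=I-(I-\eta\rho K)^\tau .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $x_\pm=\max(\pm x,0)$, and $\Pi=\mathbf 1\mathbf 1^T/n$. Inequalities and absolute values of vectors are entrywise. The symbols $\lesssim$ and $\asymp$ hide numerical constants. We write $c$ for small and $c_0,c_1$ for large positive numerical constants.

## 3 Warmup: Dynamics of gradient descent on positive images

We begin with a case in which it is easy to see why width is unnecessary. If the filter and the data are positive, the negative channels switch off in one step, and the active sets of the positive channels spread over the whole image. From then on the generator is linear.

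**Proposition 1.** *Let $u\ge0$ have sum one and two adjacent positive entries, and put $S_t=S_{t,1/2}$. Suppose that for some $\gamma>0$,*
$$y\ge\gamma\mathbf 1\quad\text{and}\quad S_ty\ge\theta_t\gamma\mathbf 1\ \text{ for all }t\le\tau.\tag{4}$$
*Let $k\ge2$, $\delta\in(0,1)$, $\eta\le\gamma/(4n\|y\|)$ and $0<\omega\le\eta\gamma K_{01}/\sqrt{8k\log(2nk/\delta)}$. Then, with probability at least $1-\delta-ke^{-cn\|u\|^2}$,*
$$\|G(C_\tau)-S_\tau y\|\le3n\eta\|y\|.$$

The accuracy is controlled by the step size and not by the width. Condition (4) can always be arranged by brightening the image. Indeed, $\|S_t\|\le\theta_t$ and $S_t\mathbf 1=\theta_t\mathbf 1$, so (4) holds for $y+2\|y\|\mathbf 1$ with $\gamma=\|y\|$. The known constant $2\theta_\tau\|y\|$ is then subtracted from the output. In the next section we leave the data untouched.

## 4 Dynamics of gradient descent on narrow convolutional generators

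We first consider the signal model of (2). Let $p\le n$ be odd, and let $P$ be the orthogonal projection onto the frequencies $|f|\le(p-1)/2$. We use the ideal low-pass filter with a constant added to all of its entries.

**Theorem 1 (Optimal denoising at constant width).** *Let $x=Px$, and let $y$ be as in (1). Let $\delta\in(0,1/2]$ and*
$$k\ge2\log_2(2/\delta).$$
*Take $U=P+(A-1)\Pi$ with $A\ge c_0pk^3\log(k/\delta)/\delta^2$, step size $\eta=1/\|U\|^2$, and $\omega=\delta\|y\|/(8\sqrt{pk})$. Then, with probability at least $1-3\delta$, all $\tau\ge kA^2$ satisfy $\|G(C_\tau)-Py\|\le3e^{-\tau/(kA^2)}\|y\|$ and*
$$\|G(C_\tau)-x\|\le3e^{-\tau/(kA^2)}\|y\|+\varsigma\,\frac{\sqrt p+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

The width is independent of $n$, $p$, the signal and the noise level. The limit $Py$ is the minimax estimator on the range of $P$, so the leading constant cannot be improved. For fixed $k$ and $\delta$ and the smallest admissible $A$, the first term drops below $\epsilon\|y\|$ after $O(p^2\log(2/\epsilon))$ iterations.

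Theorem 1 follows from our analysis of the dynamics for general filters. Any filter takes the form below after it is rescaled and a constant is added to its entries. The added constant changes only the gain at frequency zero.

**Theorem 2 (Dynamics at constant width).** *Let $U=U_0+A\Pi$ have rank $r$, where $U_0$ is circulant, $U_0\mathbf 1=0$ and $\|U_0\|\le1$. Let $y=x+z\neq0$ be arbitrary, $k\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that*
$$A\ge\frac{c_0rk^3\log(k/\delta)}{\epsilon\delta^2},\qquad \eta=\frac1{A^2},\qquad \omega=\frac{\epsilon\delta\|y\|}{8\sqrt{rk}}.$$
*Then, with probability at least $1-2^{1-k/2}-\delta$, there is $\rho\in[1/k,1]$ such that $\|G(C_\tau)-S_{\tau,\rho}y\|\le\epsilon\|y\|$ for all $\tau\ge c_0k\log A$. In particular,*
$$\|G(C_\tau)-x\|\le\sqrt{\sum_f(1-\eta\rho\lambda_f)^{2\tau}|\hat x_f|^2}+\sqrt{\sum_f\big(1-(1-\eta\rho\lambda_f)^\tau\big)^2|\hat z_f|^2}+\epsilon\|y\|.$$

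This has the form of [HS20a, Theorem 2], with $\rho\lambda_f$ in place of the squared dual kernel. The width no longer depends on $n$, $\epsilon$ or the conditioning of the filter, and there is no upper limit on $\tau$. The number $\rho$ is the fraction of channels that remain active.

The proof shows that the channel means follow a scalar recursion. Some means cross zero, but with high probability none lands close to zero. Each channel is therefore entirely active or entirely inactive at every iteration.

### 4.1 Localized filters and learned activation patterns

We now turn to a filter that averages over about $n/q$ neighboring pixels. For an integer $1\le q\le n/8$, the *Jackson filter* is
$$u_j\propto\left(\frac{\sin(\pi qj/n)}{\sin(\pi j/n)}\right)^4,\qquad\sum_ju_j=1.$$
With this filter the initial activation patterns vary across the image and are unrelated to the signal.

**Theorem 3 (Denoising with two channels).** *Let $x\in\mathbb R^n$ be arbitrary, and let $y$ be as in (1) with $\varsigma>0$. Use the Jackson filter, $\eta\le1/4$ and $0<\omega\le\eta\varsigma/\sqrt{nk}$. Put*
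$$R=\sum_f\min\Big\{1,\frac{f^2}{q^2}\Big\}|\hat x_f|^2+\varsigma^2\,\frac{q\log n}{n}+(\eta+e^{-cq})\|x\|^2.$$

*(a) For $k=2$ and $\tau=\lceil\eta^{-1}\log(1/\eta)\rceil$,*
$$\mathbb E\|G(C_\tau)-x\|^2\lesssim R\log^2(1/\eta).$$

*(b) For every even $k\ge2$ and $\tau=\lceil2/\eta\rceil$, the rescaled output $G(C_\tau)/\theta_\tau$ satisfies the same bound.*

To interpret the bound, let $\varsigma=1$ and suppose that $\sum_f(1+|f|)^{2\beta}|\hat x_f|^2\le1$ for some $\beta\in(0,1]$. Take $\eta=1/n$ and $q=\lceil n^{1/(2\beta+1)}\rceil$. For large $n$, two channels give
$$\mathbb E\|G(C_\tau)-x\|^2\lesssim n^{-2\beta/(2\beta+1)}\log^3n.$$
This is minimax up to the logarithmic factor. The ball contains a cube of side $c/\sqrt n$ in the $q$ lowest trigonometric coordinates, and every estimator has worst-case risk $\gtrsim q/n$ on that cube.

The proof shows that the two channels approach $x_+$ and $x_-$. The difficulty is that a channel receives no gradient from pixels at which it is inactive, so such regions could grow. We show that the amount of signal lost in this way is at most its own running average plus a small error. It therefore grows only logarithmically with the number of iterations.

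For signals of unit norm in the class of Theorem 1 and $\varsigma=1$, Theorem 3 gives squared error $(p/n)^{2/3}$ up to logarithms, which is short of $p/n$. We leave open whether constant width attains the optimal rate when the filter is localized and the signal changes sign. We also leave open whether Theorem 3 extends to triangular and Gaussian filters.

## 5 Related literature

The closest works are [HS20a] and [JJ24]. The latter treats linear inverse problems with deterministic noise and a data-driven stopping rule. The paper [HS20b] uses the same generator for compressive sensing from $m$ measurements and requires $C_um/\epsilon^8$ channels. Other analyses of untrained networks at large width include [TTD21, BFQ23]. For narrow decoders, [HH19] bounds how much noise can be represented, but does not show that gradient descent finds the signal.

Our proofs also draw on the study of ReLU networks outside the kernel regime. The early alignment of neurons under small initialization was described in [MBG18]. For orthogonal inputs, neurons split between positive and negative labels [BPF22]. Weakly correlated and high-dimensional inputs are treated in [DBP25, LWTM26]. Theorem 3 establishes such a splitting when neighboring inputs, here the rows of $U$, are nearly parallel and the labels are noisy.

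The mechanism of Proposition 1 appears for positively correlated inputs in [CEL23, BF25]. In particular, [BF25] proves convergence to the least-squares solution on a three-point example. That a large bias makes a ReLU act linearly is well known (see, e.g., [YSJ19]). Theorem 2 shows that gradient descent stays in this regime.

Finally, Step II of Appendix C uses homogeneity to control the distance to a reference point, as in [JT20]. It also uses a sign inequality of the kind known for a single neuron [FCG20].

## A Proofs of Theorems 1 and 2

Both theorems rest on the following lemma, which is proved in Appendix E.

**Lemma 1 (Dynamics of the channel means).** *Let $\alpha_1^0,\dots,\alpha_k^0$ be i.i.d. $\mathcal N(0,\sigma^2)$, let $|\bar y|\le\sigma$, and set*
$$Q_t=\sum_\ell s_\ell(\alpha_\ell^t)_+-\bar y,\qquad\alpha_\ell^{t+1}=\alpha_\ell^t-\frac{s_\ell}{k}1\{\alpha_\ell^t>0\}\,Q_t.\tag{5}$$
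*For $\delta\in(0,1/2]$ there is a deterministic integer $N\lesssim k\log(k/\delta)$ such that, with $\nu=\delta/(16k(N+1))$, the following hold with probability at least $1-2^{1-k/2}-\delta/2$:*

1. *$|\alpha_\ell^t|\ge\nu\sigma$ for all $\ell$ and $t$.*
2. *The set $O_t=\{\ell:\alpha_\ell^t>0\}$ is nonempty, and $O_t=O_N$ for $t\ge N$.*
3. *$|Q_t|\le4k\sigma e^{-t/k}/\delta$ for all $t$.*

### A.1 Proof of Theorem 2

**Step I: Means and fluctuations.** Write $\frac2ka_\ell^t=\alpha_\ell^t\mathbf 1+\varphi_\ell^t$ with $\varphi_\ell^t$ in the range of $U_0$. Let $\bar y$ be the mean of $y$, and let $K_0=U_0U_0^T$, so that $K=K_0+A^2\Pi$. The $\alpha_\ell^0$ are i.i.d. centered Gaussians with standard deviation
$$\sigma=\frac{A\omega}{\sqrt{nk}}=\frac{A\epsilon\delta\|y\|}{8k\sqrt{nr}}.$$
For large $c_0$, the assumption on $A$ gives
$$\nu\sigma>2\sqrt{r/n}\,\|y\|,\qquad N/A^2\le\epsilon/8.\tag{6}$$
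In particular $|\bar y|\le\sigma$.

Let $\Lambda_t=\sum_\ell\|\varphi_\ell^t\|$. Since $\mathbb E\Lambda_0\le\omega\sqrt{rk}$, Markov's inequality gives $\Lambda_0\le\epsilon\|y\|/4$ with probability at least $1-\delta/2$. We work on this event and on the event of Lemma 1.

**Step II: No channel is partially active.** We show by induction that the means follow (5) and that $\|\varphi_\ell^t\|\le2\|y\|$. Suppose this holds up to time $t$.

The projection onto the range of $U$ is circulant with trace $r$, so its diagonal entries equal $r/n$. Hence, by (6),
$$\|\varphi_\ell^t\|_\infty\le\sqrt{r/n}\,\|\varphi_\ell^t\|<|\alpha_\ell^t|.$$
Thus $D_\ell^t=I$ for $\ell\in O_t$, and $D_\ell^t=0$ otherwise. With $\Phi^t=\sum_{\ell\in O_t}s_\ell\varphi_\ell^t$ we have $G^t=(\bar y+Q_t)\mathbf 1+\Phi^t$. The update (3) splits into (5) and
$$\varphi_\ell^{t+1}=\varphi_\ell^t+\frac{\eta s_\ell}{k}1\{\ell\in O_t\}K_0(y-\Phi^t).$$

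If $t<N$, we use $\Lambda_{t+1}\le\Lambda_t+\eta(\|y\|+\Lambda_t)$. With (6), this gives $\Lambda_{t+1}\le\Lambda_0+2N\eta\|y\|\le\epsilon\|y\|/2$.

If $t\ge N$, put $\rho=|O_N|/k$ and $L=I-\eta\rho K_0$. Summing the updates gives
$$y-\Phi^{t+1}=L^{t+1-N}(y-\Phi^N).\tag{7}$$
Hence $\|\Phi^{t+1}-\Phi^N\|\le\|y-\Phi^N\|\le\frac32\|y\|$. Active channels satisfy $\varphi_\ell^{t+1}=\varphi_\ell^N+s_\ell(\Phi^{t+1}-\Phi^N)/|O_N|$, and the others do not move. In both cases $\|\varphi_\ell^{t+1}\|\le2\|y\|$, which completes the induction.

**Step III: Comparison with the linear iteration.** We have $S_{\tau,\rho}y=(1-(1-\rho)^\tau)\bar y\mathbf 1+(I-L^\tau)y$. By (7), for $\tau\ge N$,
$$G^\tau-S_{\tau,\rho}y=\big(Q_\tau+(1-\rho)^\tau\bar y\big)\mathbf 1+L^{\tau-N}\big(\Phi^N-(I-L^N)y\big).$$
The second term has norm at most $(\epsilon/2+N\eta)\|y\|\le\frac58\epsilon\|y\|$. Lemma 1 gives
$$\sqrt n\,|Q_\tau|\le\tfrac12Ae^{-\tau/k}\|y\|,\tag{8}$$
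so the first term has norm at most $Ae^{-\tau/k}\|y\|$.

Since $A\ge\max\{k/\delta,3/\epsilon\}$, the condition $\tau\ge c_0k\log A$ implies both $\tau\ge N$ and $Ae^{-\tau/k}\le\frac38\epsilon$. This proves the first claim. The second follows from $S_{\tau,\rho}y-x=(S_{\tau,\rho}-I)x+S_{\tau,\rho}z$. ∎

### A.2 Proof of Theorem 1

Condition on $y$. If $y=0$, then $G^\tau=0=Py$. Otherwise, apply the proof above with $U_0=K_0=P-\Pi$, $r=p$ and $\epsilon=1$. Its event has probability at least $1-2\delta$.

Since $\Phi^N$ lies in the range of the projection $K_0$, equation (7) gives
$$G^\tau-Py=Q_\tau\mathbf 1+(1-\eta\rho)^{\tau-N}(\Phi^N-K_0y).$$
By (6), the second term has norm at most $\frac32e^{1/8}e^{-\tau/(kA^2)}\|y\|\le2e^{-\tau/(kA^2)}\|y\|$. For $\tau\ge kA^2$ we have $Ae^{-\tau/k}\le e^{-\tau/(kA^2)}$, because $A^2-1\ge\log A$. Together with (8), this proves the bound on $\|G^\tau-Py\|$.

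Finally, $Py-x=Pz$. By Gaussian concentration, stated in (15) below, $\|Pz\|\le\varsigma(\sqrt p+\sqrt{2\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$. ∎

## B A general result and the proof of Theorem 3

Theorem 3 follows from a deterministic statement that does not use the circulant structure. Assume only that $K$ has nonnegative entries and that $K\mathbf 1=\mathbf 1$. Then $\|U\|=1$.

For a family $F=(F_\ell)_{\ell\le k}$ of vectors, let $\|F\|_*^2=\frac2k\sum_\ell\|F_\ell\|^2$, with inner product $\langle\cdot,\cdot\rangle_*$. We will use that
$$\Big\|\frac2k\sum_\ell|F_\ell|\Big\|\le\sqrt2\,\|F\|_*,\qquad\|F\|_*\le\sqrt2\max_\ell\|F_\ell\|.$$

Let $\xi_\ell=s_\ell x$ and $\xi_\ell^\pm=(\xi_\ell)_\pm$. The part of its target $\xi_\ell^+$ that channel $\ell$ misses at time $t$ is
$$m_\ell^t=(I-D_\ell^t)\xi_\ell^+,\qquad\mu_t=\|m^t\|_*.$$
Let $b_\ell^t=U^\dagger a_\ell^t$, where $U^\dagger$ is the pseudo-inverse, so that $a_\ell^t=Ub_\ell^t$. Define
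$$B^2=\sum_{j,l}K_{jl}(x_j-x_l)^2,\qquad\zeta=\max_{b\in\mathbb R^n}\big\|U^T\mathrm{diag}(1\{Ub>0\})\,z\big\|.$$

**Theorem 4 (Deterministic dynamics).** *Let $x$, $z$ and $C_0$ be arbitrary, let $\eta\le1/4$, and put*
$$\mathcal E=B+\zeta+\mu_1+\sqrt h\,\|x\|+\|b^0\|_*/h.$$
*Let $\chi=0$ if $k=2$, and $\chi=1$ otherwise. Then, for all $\tau\le\eta^{-2}$,*
$$\|a^\tau-\theta_\tau\xi^+\|_*+\|G^\tau-\theta_\tau x\|\lesssim e^{\chi h\tau/4}\big(\log(1/h)+h\tau\big)\mathcal E.$$

The next three lemmas, proved in Appendix E, control the random quantities.

**Lemma 2 (Active pixels at initialization).** *Let $U\ne0$ be circulant with $\|U\|\le1$, and let $J$ be a set of pixels. A given channel is initially active on at least $|J|/14$ pixels of $J$ with probability at least $1-\exp(-|J|\|u\|^2/392)$.*

**Lemma 3 (Noise).** *If $U$ has rank $r$, $\|U\|\le1$ and $z$ is as in (1), then $\mathbb E\zeta^2\lesssim\varsigma^2r\log(n)/n$.*

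**Lemma 4 (Jackson filter).** *Under the assumptions of Theorem 3, $U$ has rank at most $4q$, and*
$$B^2\lesssim\sum_f\min\{1,f^2/q^2\}|\hat x_f|^2,\qquad\mathbb E\mu_1^2\lesssim B^2+\varsigma^2q/n+e^{-cq}\|x\|^2.$$

**Proof of Theorem 3.** The vector $b_\ell^0$ is the projection of a $\mathcal N(0,\frac{k\omega^2}{4}I)$ vector onto a subspace of dimension at most $4q$. Hence $\mathbb E\|b^0\|_*^2/h^2\lesssim\varsigma^2q/n$. With Lemmas 3 and 4, this gives $\mathbb E\mathcal E^2\lesssim R$.

Both stopping times are at most $\eta^{-2}$, so Theorem 4 applies. In (a), $\chi=0$, $h\tau\lesssim\log(1/\eta)$ and $(1-\theta_\tau)^2\le e^{-\eta\tau}\le\eta$. In (b), $h\tau\le2$ and $\theta_\tau\ge1/2$. Both claims follow. ∎

## C Proof of Theorem 4

Put $g^t=G^t-\theta_tx$ and $h_t=h(1-\theta_t)=\theta_{t+1}-\theta_t$. We omit the index $\ell$ in statements that hold for every channel. Since $y-G^t=(1-\theta_t)x+z-g^t$, the update (3) becomes
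$$a^{t+1}=a^t+h_tKD^t\xi+hsKD^t(z-g^t).\tag{9}$$
Define the local oscillation $o_j=\sum_lK_{jl}|x_j-x_l|$. The rows of $K$ are probability vectors, so $\|o\|\le B$, $|K\xi-\xi|\le o$ and $|K\xi^+-\xi^+|\le o$.

**Step I: Little signal is missed during the first $1/h$ iterations.** We prove that
$$\mu_t\lesssim\mathcal E\log(1/h)\qquad\text{for }1\le t\le1/h.\tag{10}$$
We have $\xi-m^t\le D^t\xi\le\xi^+$. Since $K$ is entrywise nonnegative, it follows that
$$\xi-o-Km^t\le KD^t\xi\le\xi^++o.$$
For each channel, define the nonnegative vectors
$$\phi^1=|a^0|+h\big(o+|KD^0(z-g^0)|\big),\qquad\phi^{t+1}=\phi^t+h_tKm^t+h\big(o+|KD^t(z-g^t)|\big).$$
In the first iteration we use instead the lower bound $(KD^0\xi)_j\ge\kappa_j\xi_j-o_j$, where $\kappa=KD^0\mathbf 1\ge0$. It gives
$$a_j^1\ge h\kappa_j\xi_j-\phi_j^1.\tag{11}$$

Let $W_t=\theta_t-h$. Summing (9) yields, for $t\ge1$,
$$a^t\le\theta_t\xi^++\phi^t\quad\text{at all pixels},\qquad a^t\ge W_t\xi-\phi^t\quad\text{where }\xi>0.$$
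These inequalities have two consequences. First, $a^t\le0$ on the support of $m^t$, so $W_tm^t\le\phi^t$. Second, $|(a^t)_+-\theta_t\xi^+|\le\phi^t+h\xi^+$.

Put $V_t=\|\phi^t\|_*$. Since $\frac2k\sum_\ell s_\ell\xi_\ell^+=x$ and $\frac2k\sum_\ell\xi_\ell^+=|x|$, we obtain
$$W_t\mu_t\le V_t,\qquad\|g^t\|\le\sqrt2\,V_t+h\|x\|.$$
The definition of $\phi^{t+1}$ now gives
$$V_{t+1}\le V_t+h_t\mu_t+\sqrt2\,h(B+\zeta+\|g^t\|)\le(1+2h)V_t+h_t\mu_t+2h\mathcal E.$$
Moreover, $\|a^0\|_*\le h\mathcal E$, $\|g^0\|\le\sqrt2h\mathcal E$ and $\mu_1\le\mathcal E$. Hence $V_1,V_2\lesssim h\mathcal E$.

For $t\ge2$ set $M_t=V_t/W_t$, so that $\mu_t\le M_t$. For $t\le1/h$ we have $h_t\ge h/4$, and therefore $W_{t+1}=W_t+h_t\ge th/4$. Thus $M_2\lesssim\mathcal E$ and
$$M_{t+1}\le\frac{(1+2h)W_tM_t+h_tM_t+2h\mathcal E}{W_t+h_t}\le(1+2h)M_t+\frac{8\mathcal E}{t}.$$
Since $(1+2h)^{1/h}\le e^2$, summing the harmonic series proves (10).

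**Step II: One iteration increases the distance to the reference path only slightly.** Let
$$d^t=b^t-\theta_tU^T\xi^+,\qquad\Delta_t=\|d^t\|_*,\qquad\psi=\xi^+-K\xi^+.$$
Then $Ud^t=a^t-\theta_t\xi^++\theta_t\psi$, and $\|\psi_\ell\|\le B$. Both $\theta_tm^t$ and $|(a^t)_+-\theta_t\xi^+|$ are entrywise at most $|a^t-\theta_t\xi^+|$. Therefore
$$\theta_t\mu_t\le\|a^t-\theta_t\xi^+\|_*\le\Delta_t+\sqrt2B,\qquad\|g^t\|\le\sqrt2\Delta_t+2B.\tag{12}$$

We now drop the index $t$. Since $D\xi-\xi^+=-m-D\xi^-$, equation (9) gives $d^{t+1}=d+hU^TF$ with
$$F=-(1-\theta)m-(1-\theta)D\xi^-+sDz-sDg.$$
We bound the contributions of these four terms to $\langle d,U^TF\rangle_*$.

- The first contributes at most $(1-\theta)\Delta\mu$.
- For the second, each channel satisfies
$$-\langle Ud,D\xi^-\rangle=-\langle a_+,\xi^-\rangle+\theta\langle K\xi^+,D\xi^-\rangle\le\langle K\xi^+,\xi^-\rangle\le B^2/4,$$
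because $\xi_l^+\xi_j^-\le(x_j-x_l)^2/4$ for all pixels $j,l$. The contribution is at most $B^2/2$.
- The third contributes at most $\sqrt2\Delta\zeta$.
- For the fourth, note that $DUd=a_+-\theta\xi^++\theta m+\theta D\psi$. With $\bar m=\frac2k\sum_\ell s_\ell m_\ell$, the contribution is
$$-\Big\langle g,\frac2k\sum_\ell s_\ell D_\ell Ud_\ell\Big\rangle\le-\langle g,g+\theta\bar m\rangle+2B\|g\|.$$

We claim that
$$-\langle g,g+\theta\bar m\rangle\le\chi\theta^2\mu^2/4.\tag{13}$$
For any $k$, the left side is at most $\theta^2\|\bar m\|^2/4$. Also $\|\bar m\|\le\mu$, because the vectors $m_\ell$ of channels with opposite signs have disjoint supports. This proves (13) for $k>2$.

For $k=2$ we show that $g_j(g_j+\theta\bar m_j)\ge0$ at every pixel. This is clear if $\bar m_j=0$. If $\bar m_j\ne0$ and $x_j>0$, then the positive channel is inactive at $j$, so $\bar m_j=x_j$ and $G_j\le0$. Hence $g_j+\theta\bar m_j=G_j\le0$ and $g_j=G_j-\theta x_j\le0$. The case $x_j<0$ is symmetric.

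Let $X_t=\max\{\Delta_t,\mathcal E\}$. By (12), the quadratic term satisfies
$$h^2\|U^TF\|_*^2\le2h^2(\|x\|+\zeta+\|g\|)^2\lesssim h\mathcal E^2+h^2X_t^2.$$
Expanding $\Delta_{t+1}^2$ and using (12) and (13), we get
$$\Delta_{t+1}^2\le X_t^2+2X_t\big[h_t\mu_t+c_1h\mathcal E+(\chi h/4+c_1h^2)X_t\big].$$
Consequently,
$$X_{t+1}\le(1+\chi h/4+c_1h^2)X_t+h_t\mu_t+c_1h\mathcal E.\tag{14}$$

**Step III: Completing the proof.** We have $X_0=\mathcal E$ and $h_0\mu_0\le h\|x\|\le\mathcal E$. By (10), $\sum_{t\le1/h}h_t\mu_t\lesssim\mathcal E\log(1/h)$.

For $t>1/h$ we have $\theta_t\ge1/2$, so (12) gives $h_t\mu_t\le5h_tX_t$. Since $\sum_th_t=1$ and $h^2\tau\le1$, iterating (14) yields
$$X_\tau\lesssim e^{5+c_1+\chi h\tau/4}\big(\log(1/h)+h\tau\big)\mathcal E.$$
The theorem now follows from (12). ∎

## D Proof of Proposition 1

The matrix $K$ is entrywise nonnegative, $K\mathbf 1=\mathbf 1$, and $1\ge K_{00}\ge K_{01}>0$. Each entry of $a_\ell^0$ is Gaussian with standard deviation at most $\sqrt k\,\omega/2$. By a union bound and Lemma 2, two facts hold with the stated probability: all these entries have magnitude less than $hK_{01}\gamma/2$, and every channel has an active pixel.

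Put $N=n-1$. Since $\|y\|\ge\gamma\sqrt n$, we have $\|a_\ell^0\|\le h\|y\|$. Induction in (3) gives, for $t\le N$,
$$\|a_\ell^t\|\le2(t+1)h\|y\|,\qquad\|G^t\|\le4nh\|y\|\le\gamma/2.$$
Thus $y-G^t\ge\frac\gamma2\mathbf 1$ for $t\le N$. During this period positive channels are entrywise nondecreasing and negative channels are entrywise nonincreasing.

In the first step, every active entry of a negative channel decreases by at least $hK_{00}\gamma/2$. These channels therefore become inactive everywhere and never move again. In a positive channel, each neighbor of an active pixel gains at least $hK_{01}\gamma/2$ and becomes active. At time $N$ all positive channels are active everywhere.

As long as they remain so, (3) gives, for positive channels and $t\ge N$,
$$a_\ell^t-a_\ell^N=G^t-G^N=S_{t-N}(y-G^N).$$
By (4) and $\|S_{t-N}\|\le\theta_{t-N}$, the right side is entrywise at least $\theta_{t-N}(\gamma-\|G^N\|)\ge0$. By induction, the positive channels remain active up to time $\tau$.

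For $\tau\ge N$ we conclude that
$$G^\tau-S_\tau y=(I-hK)^{\tau-N}(G^N-S_Ny).$$
This has norm at most $5nh\|y\|\le3n\eta\|y\|$, since $\theta_N\le nh$. For $\tau<N$, the same bound follows from $\|G^\tau\|+\|S_\tau y\|\le5nh\|y\|$. ∎

## E Proofs of the lemmas

We use Gaussian concentration [BLM13, Theorem 5.6]: if $H$ is an $L$-Lipschitz function of a standard Gaussian vector, then
$$\mathbb P(H\ge\mathbb EH+t)\le e^{-t^2/(2L^2)}\qquad\text{for all }t\ge0.\tag{15}$$

### E.1 Proof of Lemma 1: Dynamics of the channel means

By scaling, we may assume $\sigma=1$. Choose $N\lesssim k\log(k/\delta)$ with $64k^2(N+1)e^{-N/k}\le\delta^2$, which is the same as $4ke^{-N/k}/\delta\le\nu$.

With probability at least $1-2^{1-k/2}$, some unit of each sign is initially active. Since $\mathbb E|Q_0|\le k/\sqrt{2\pi}+1\le k$, we also have $|Q_0|\le4k/\delta$ with probability at least $1-\delta/4$.

**Reduction to one variable.** Let $k_-\ge1$ be the number of initially active negative units. Regardless of the sign of $Q_0$, define
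$$Q(T)=\sum_{s_\ell=1}(\alpha_\ell^0-T)_+-\sum_{s_\ell=-1}(\alpha_\ell^0)_+-k_-T-\bar y,\qquad T_0=0,\quad T_{t+1}=T_t+\frac{Q(T_t)}{k}.$$
The function $Q$ is continuous and piecewise linear, with slopes in $[-k,-1]$.

Suppose $Q_0\ge0$. Then $0\le Q(T_{t+1})\le(1-1/k)Q(T_t)$, so $T_t$ is nondecreasing. Induction in (5) shows that $Q_t=Q(T_t)$ and that the units move as follows.

- Initially inactive units do not move.
- Active negative units equal $\alpha_\ell^0+T_t$.
- Active positive units equal $\alpha_\ell^0-T_t$ until this value is first nonpositive, and then they stop.

The case $Q_0<0$ is the mirror image, obtained by reversing all $s_\ell$ and the sign of $\bar y$. In both cases $O_t$ is nonempty and claim 3 holds.

**No unit lands near zero.** Fix $\ell$ with $s_\ell=1$ and condition on the other initial values, with $k_-\ge1$. Increasing $\alpha_\ell^0$ by $\Delta\ge0$ and $T$ by $\Delta/2$ changes $Q$ by at most $\Delta/2-k_-\Delta/2\le0$. The map $T\mapsto T+Q(T)/k$ is nondecreasing. By induction on $t$, increasing $\alpha_\ell^0$ by $\Delta$ therefore increases $T_t$ by at most $\Delta/2$.

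It follows that the values of $\alpha_\ell^0$ with $|\alpha_\ell^0-T_t|\le2\nu$ lie in an interval of length $8\nu$. This interval has probability at most $4\nu$. We exclude these events for all positive units and all $0\le t\le N$, together with their mirror images for the negative units. The total cost in probability is at most $4k(N+1)\nu=\delta/4$. The events with $t=0$ ensure that $|\alpha_\ell^0|>2\nu$ for every unit.

Finally, suppose $Q_0\ge0$. For $t\ge N$,
$$0\le T_t-T_N\le(1-1/k)^NQ_0\le\nu.$$
So for each positive unit, $\alpha_\ell^0-T_t$ keeps its sign after time $N$ and has magnitude at least $\nu$. This proves claims 1 and 2, and the mirror case is identical. ∎

### E.2 Proof of Lemma 2: Active pixels at initialization

Let $\mathsf g$ be the standard Gaussian vector that initializes the channel. The number of active pixels in $J$ is at least
$$H=\sum_{j\in J}\min\big\{1,\ ((U\mathsf g)_j)_+/\|u\|\big\}.$$
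Each $(U\mathsf g)_j/\|u\|$ is standard Gaussian and exceeds one with probability more than $1/7$. Thus $\mathbb EH\ge|J|/7$. The function $H$ is $\sqrt{|J|}/\|u\|$-Lipschitz in $\mathsf g$. Apply (15) to $-H$ with $t=|J|/14$. ∎

### E.3 Proof of Lemma 3: Noise

The sets $\{j:(Ub)_j>0\}$ are the positivity sets of an $r$-dimensional space of functions, so they form a class of VC dimension at most $r$. By Sauer's lemma [Sau72], there are at most $\sum_{i\le r}\binom ni\le(n+1)^r$ of them.

For a fixed pattern $D$, the quantity $\sqrt n\,\|U^TDz\|/\varsigma$ is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\|U\|_F\le\sqrt r$. By (15) and a union bound,
$$\mathbb P\Big(\sqrt n\,\zeta/\varsigma\ge\sqrt r+\sqrt{2r\log(n+1)}+t\Big)\le e^{-t^2/2}.$$
Integrating the tail proves the claim. ∎

### E.4 Proof of Lemma 4: Jackson filter

**Filter estimates.** Let $w=n/q\ge8$, and let $|j|$ denote circular distance to zero. The filter is a trigonometric polynomial of degree $2q-2$, so $U$ has rank at most $4q$.

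Since $|\sin(\pi j/n)|\asymp|j|/n$, normalization gives
$$u_j\asymp\frac1w\Big(\frac{\sin(\pi|j|/w)}{|j|/w}\Big)^4.$$
In particular $u_j\lesssim w^{-1}(1+|j|/w)^{-4}$, and $u_j\gtrsim1/w$ for $|j|\le w/2$.

Among the integers $j$ within distance $w/2$ of any given integer, at least $w/4$ satisfy $|\sin(\pi j/w)|\ge1/2$. Restricting the sum $K_{0l}=\sum_ju_{j-l}u_j$ to these terms gives the first of the estimates
$$K_{0l}\gtrsim w^{-1}(1+|l|/w)^{-4},\qquad\|u\|^2\asymp1/w,\qquad\sum_ju_j|j|^2\lesssim w^2.\tag{16}$$
The other two follow directly from the bounds on $u_j$.

**Bound on $B$.** We have $B^2=2\sum_f(1-\lambda_f)|\hat x_f|^2$ and $0\le\lambda_f\le1$. Since $u$ is even, (16) gives
$$1-\lambda_f\le2\sum_ju_j\big(1-\cos(2\pi fj/n)\big)\lesssim f^2/q^2.$$

**Bound on $\mu_1$.** Fix a channel and a pixel $j$. By (11), $m_j^1\le\phi_j^1/(h\kappa_j)$ whenever $\kappa_j>0$. In any case $m_j^1\le|x_j|$.

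For $L=1,\dots,q$, apply Lemma 2 to the pixels within distance $Lw/2$ of $j$. There are at least $Lw/2$ of them. Together with (16), this gives
$$\mathbb P(\kappa_j<cL^{-3})\le e^{-cL}.$$
Hence the event $\Omega=\{\kappa_j\ge cq^{-3}\}$ has probability at least $1-e^{-cq}$, and
$$\mathbb E[\kappa_j^{-4}1_\Omega]\lesssim1+\sum_{L\ge1}(L+1)^{12}e^{-cL}\lesssim1.$$

Next we bound the fourth moment of
$$\phi_j^1/h\le|a_j^0|/h+o_j+|(KD^0z)_j|+(K|G^0|)_j.$$
Put $\varsigma'=\varsigma\|u\|/\sqrt n$. By the assumption on $\omega$, the entries of all $a_\ell^0$ are centered Gaussians with standard deviation at most $h\varsigma'$. By Minkowski's inequality, the first and last terms have $L^4$ norm $\lesssim\varsigma'$. Given $C_0$, the variable $(KD^0z)_j$ is a centered Gaussian with standard deviation at most $\varsigma'$, because each row of $K$ has norm at most $\|u\|$. Thus $\phi_j^1/h$ has $L^4$ norm $\lesssim o_j+\varsigma'$.

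The Cauchy–Schwarz inequality on $\Omega$ now gives
$$\mathbb E(m_j^1)^2\lesssim o_j^2+\varsigma^2\|u\|^2/n+e^{-cq}x_j^2.$$
Sum over pixels and average over channels. Since $\|o\|\le B$ and $\|u\|^2\lesssim q/n$, the claim follows. ∎
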